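# Sharp lower bounds for the corrective term in concentration inequalities for suprema of empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Let $Z$ be the supremum of a possibly non-centered empirical process built on $n$ iid observations with a square integrable envelope. Marchina's Fuk–Nagaev inequalities for $Z$ add a corrective term to the wimpy standard deviation $\sigma\sqrt n$. We construct processes that bound this term from below, and we prove matching inequalities. If $W_n$ is the expected sum of the squared shattering scales of the sample, the smallest correction that depends only on $W_n$ and $n\sigma^2$ has order $\sqrt{W_n\log(e+n\sigma^2/W_n)}$. For every $n$ and every law of the envelope, we also find the worst-case order under a bound on the uniform entropy integral, provided that this bound exceeds a universal constant. For power tails, this removes the leading corrective term of Marchina's entropy bound. Our constants are universal but not explicit.

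*Keywords:* empirical processes, lower bounds, Fuk–Nagaev inequality, shattering dimension.

*2020 Mathematics Subject Classification:* 60E15.

## 1. Introduction

Let $\omega_1,\omega_2,\dots$ be iid random elements of a measurable space. Consider on this space a countable class $\mathcal H=\{h_t:t\in\mathcal T\}$ of measurable functions with values in $[-1,1]$, and a measurable function $M\ge0$. Put $M_k=M(\omega_k)$, $X_{k,t}=M_kh_t(\omega_k)$ and $X_k=(X_{k,t})_{t\in\mathcal T}$. We always assume that
$$\mathbb E[M_1^2]<\infty\qquad\text{and}\qquad \mathbb E[X_{1,t}]=0\quad\text{for all }t .$$
Given reals $(c_t)$ bounded from above, set
$$S_{n,t}=\sum_{k=1}^nX_{k,t},\qquad Z=\sup_t\,(S_{n,t}+c_t),\qquad \sigma^2=\sup_t\mathbb E[X_{1,t}^2].$$
For a Gaussian process, the standard deviation $\operatorname{sd}(Z)$ is at most $\sigma\sqrt n$. In general it is not. We ask how much must be added to $\sigma\sqrt n$ when the complexity of $\mathcal H$ and the law of $M_1$ are prescribed.

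When $M\le b$ and $c=0$, the versions of Talagrand's inequality [Tal96] due to Bousquet [Bou03] and to Klein and Rio [KR05] have variance factor $n\sigma^2+2b\,\mathbb E[Z]$. For unbounded processes, the tail bounds of [Ada08, EL08, LvdG14] are centered at a multiple of $\mathbb E[Z]$. Moment inequalities are given in [BBLM05, JMSW24], and martingales in smooth Banach spaces are treated in [MF25].

Marchina [Mar21], building on Rio [Rio17], proved Fuk–Nagaev inequalities centered at $\mathbb E[Z]$ itself, with Gaussian scale $\sqrt n(\sigma+\sqrt{v_n})$. If $M_1$ has a weak moment of order $p>2$ and $\mathcal H$ has a finite uniform entropy integral, his bound on $v_n$ has order $n^{-(p-2)/(2p-2)}$. His Example 1.5 suggests that this order is correct. However, the class in that example shatters arbitrarily large sets, so it does not satisfy the entropy condition. We will see that under this condition the correct order is $n^{-(p-2)/p}$.

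### 1.1. Quantiles, shattering and entropy

The letter $K$ denotes a positive universal constant, which may change from line to line. The symbol $\asymp$ means equality up to such constants.

For an integrable $Y$, let $Q_Y(u)=\inf\{x:\mathbb P(Y>x)\le u\}$, and let $\widetilde Q_Y(u)=u^{-1}\int_0^uQ_Y$ be the Conditional Value-at-Risk. We write $Q=Q_{M_1}$, extended by $0$ on $[1,\infty[$, and $\Lambda_p=\sup_uu^{1/p}Q(u)$.

**Definition 1.1.** — Let $H$ be a class of real functions and let $s>0$. A finite set $E$ is *$s$-shattered* by $H$ if there are levels $(r_x)_{x\in E}$ such that, for every $E'\subset E$, some $h\in H$ satisfies $h(x)\ge r_x+s$ on $E'$ and $h(x)\le r_x$ on $E\setminus E'$. Let $d(H,s)$ be the supremum of the cardinalities of such sets. The *shattering scales* of $H$ are $\gamma_j(H)=\sup\{s>0:d(H,s)\ge j\}$, with $\sup\emptyset=0$. We set
$$W(H)=\sum_{j\ge1}\gamma_j(H)^2=\int_0^\infty2s\,d(H,s)\,ds .$$

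We use three parameters. The first depends only on the law of the process:
$$W_n=\mathbb E[W(H_n)],\qquad H_n=\{(X_{k,t})_{k\le n}:t\in\mathcal T\}\subset\mathbb R^n .$$
The second is attached to a nonincreasing sequence $(\gamma_j)$ of nonnegative reals:
$$B_n=\int_0^n\gamma_{\lceil v\rceil}^2\,Q(v/n)^2\,dv .$$
The third is attached to the uniform entropy integral $J$ of $\mathcal H$:
$$D_n=n\int_0^{J^2/n}Q(u)^2\,du,\qquad J=\int_0^1\sup_\nu\sqrt{1+\log N(\epsilon,\mathcal H,\mathbb L^2(\nu))}\,d\epsilon .$$
Here $N$ is the covering number and $\nu$ ranges over finitely supported probability measures.

### 1.2. Aim and plan of the paper

Section 2 contains two constructions. The first shows that a correction of order $\sqrt{B_n}$ is needed, for every sequence of shattering scales and every envelope. The second shows that keeping the constant $1$ in front of $\sigma\sqrt n$ costs a further logarithm. Section 3 shows that both are sharp and treats power tails. The proofs are in Section 4.

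The martingale of [Mar21] reveals the observations in a fixed order. We do the same until few observations remain. We then pass to a Poisson model and choose the order adaptively, always revealing a point of small influence.

### 1.3. About the size of $W_n$

**Lemma 1.2.** — *If $\gamma_j(\mathcal H)\le\gamma_j$ for all $j$, then $W_n\le2B_n$. One always has $W_n\le KD_n$. If $M\le b$, then $W_n\le16\,b\,\mathbb E\sup_t|S_{n,t}|$.*

Thus, for bounded symmetric classes, $W_n$ is at most a constant times the correction in Talagrand's inequality. It may be much smaller. For the processes constructed in Theorem 2.1 with $M=1$, one has $\mathbb E[Z]\asymp\sum_{j\le n}\gamma_j$, whereas $W_n\le2\sum_{j\le n}\gamma_j^2$.

## 2. Lower bounds

**Theorem 2.1.** — *Let $n\ge1$, $\delta>0$ and $1\ge\gamma_1\ge\gamma_2\ge\dots\ge0$. Let $Q$ be the quantile function of a nonnegative square integrable variable. There is a process with $\mathcal T$ finite, $c=0$, $Q_{M_1}=Q$, $\sigma\le\delta$ and $\gamma_j(\mathcal H)\le\gamma_j$ for all $j$, such that*
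$$\operatorname{sd}(Z)\ge\frac19\sqrt{B_n},\tag{a}$$
$$\widetilde Q_{\pm(Z-\mathbb E[Z])}(1/2)\ge\frac1{17}\Big(\sum_{j\le n}\gamma_j^2\,Q\big(\tfrac j{2n}\big)^2\Big)^{1/2}.\tag{b}$$
*If $\gamma_j=\mathbf 1_{j\le d}$ for an integer $d\ge1$, then in addition $J\le K\sqrt d$.*

**Theorem 2.2.** — *For all $a,w>0$, there are an integer $n$ and a bounded process with $\mathcal T$ finite, $c=0$, $\sigma\sqrt n\le a$ and $W_n\le w$, such that*
$$\operatorname{sd}(Z)\ge a+\frac1K\sqrt{w\log(e+a^2/w)}.$$

In both theorems the process depends on $n$. They limit the nonasymptotic inequalities that can hold uniformly over processes.

## 3. Matching Fuk–Nagaev type inequalities

### 3.1. Exact order of the corrective term

**Theorem 3.1.** — *There is a universal $K$ with the following property. Let $s_n$ be any of the numbers*
$$(1+\eta)\sigma\sqrt n+K\sqrt{W_n\log(e/\eta)},\qquad \eta\in\,]0,1],\tag{3.1}$$
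$$\sigma\sqrt n+K\sqrt{W_n\log(e+n\sigma^2/W_n)},\tag{3.2}$$
$$\sigma\sqrt n+K\sqrt{D_n},\tag{3.3}$$
*where the last term of (3.2) is $0$ if $W_n=0$. Then*
$$\operatorname{sd}(Z)\le s_n.\tag{a}$$
*If $M\le b$, then for $|\lambda|<1/(Kb)$,*
$$\log\mathbb E\big[e^{\lambda(Z-\mathbb E[Z])}\big]\le\frac{s_n^2\lambda^2}{2(1-Kb|\lambda|)}.\tag{b}$$
*If $\Lambda_p<\infty$ for some $p>2$, then for $u\in\,]0,1[$,*
$$\widetilde Q_{\pm(Z-\mathbb E[Z])}(u)\le s_n\sqrt{2\log(1/u)}+Kp\,\Lambda_p\,(n/u)^{1/p}.\tag{c}$$

Together with Section 2, this identifies the worst case for each parameter.

**Corollary 3.2.** —

(i) *Over all $n$ and all processes with $\sigma\sqrt n\le a$ and $W_n\le w$, where $a,w>0$,*
$$\sup\,\operatorname{sd}(Z)-a\asymp\sqrt{w\log(e+a^2/w)}.$$

(ii) *Fix $n$, $Q$ and $(\gamma_j)$ as in Theorem 2.1, and $\eta\in\,]0,1]$. Over all processes with $Q_{M_1}=Q$ and $\gamma_j(\mathcal H)\le\gamma_j$,*
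$$\tfrac19\sqrt{B_n}\le\sup\big(\operatorname{sd}(Z)-(1+\eta)\sigma\sqrt n\big)\le K\sqrt{B_n\log(e/\eta)}.$$

(iii) *Fix $n$, $Q$ and a number $J_0$ larger than a universal constant. Over all processes with $Q_{M_1}=Q$ and $J\le J_0$,*
$$\sup\big(\operatorname{sd}(Z)-\sigma\sqrt n\big)\asymp\Big(n\int_0^{J_0^2/n}Q^2\Big)^{1/2}.$$

### 3.2. Application to power tails

Let $p>2$ and $\Lambda_p\le1$. Then
$$\sqrt{D_n}\le\sqrt{p/(p-2)}\;n^{1/p}J^{1-2/p}.\tag{3.4}$$
Theorem 2.11 of [Mar21] concerns processes with independent multipliers. Up to a factor depending on $p$, its correction to $\sigma\sqrt n$ is
$$n^{\frac p{4(p-1)}}J(\delta)^{\frac{p-2}{2(p-1)}}+n^{1/p}\big(J(\delta)/\delta\big)^{1-2/p},$$
where $J(\delta)$ is the entropy integral over $[0,\delta]$. The first term has the larger power of $n$. Since $J\le J(\delta)/\delta$, Theorem 3.1(c) and (3.4) show that this term can be deleted from the weak moment bounds of that theorem, at the cost of a larger constant. The order in (3.4) cannot be improved, even for independent multipliers.

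**Proposition 3.3.** — *Let $p>2$, $1\le d<n$ and $\delta>0$. There is a process with $\mathbb P(M_1>x)=x^{-p}$ for $x\ge1$, $M_1$ independent of $(h_t(\omega_1))_t$, $c=0$, $\sigma\le\delta$ and $J\le K\sqrt d$, such that $\operatorname{sd}(Z)\ge\kappa_p\,n^{1/p}d^{1/2-1/p}$. Here $\kappa_p>0$ depends only on $p$.*

We can also say when the corrective term may be dropped, if a factor $1+\eta$ is allowed.

**Corollary 3.4.** — *Fix $p>2$, $\eta\in\,]0,1]$ and $(\gamma_j)$ as in Theorem 2.1. The following are equivalent.*

(i) *There is $C<\infty$ such that, for all $n$, all $u\in\,]0,1[$ and all processes with $\Lambda_p\le1$ and $\gamma_j(\mathcal H)\le\gamma_j$,*
$$\widetilde Q_{Z-\mathbb E[Z]}(u)\le(1+\eta)\sigma\sqrt{2n\log(1/u)}+C(n/u)^{1/p}.$$

(ii) $\sum_j\gamma_j^2\,j^{-2/p}<\infty$.

## 4. Proofs

### 4.1. Preliminaries

Throughout, $(\varepsilon_k)$ are independent symmetric signs, and $|\cdot|_2$ is the Euclidean norm.

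The functional $Y\mapsto\widetilde Q_Y(u)$ is subadditive and equals $\inf_s(s+u^{-1}\mathbb E(Y-s)_+)$. If $\log\mathbb Ee^{\lambda Y}\le s^2\lambda^2/(2(1-b\lambda))$ for $0\le\lambda<1/b$, then
$$\widetilde Q_Y(u)\le s\sqrt{2\log(1/u)}+b\log(1/u).\tag{4.1}$$
See [Pin14, Theorems 3.3 and 3.4]. In particular, $\widetilde Q_Y(1/2)=\inf_s\mathbb E|Y-s|$ when $Y$ is centered.

A class of indicators of VC dimension at most $d$, with $d\ge1$, has $J\le K\sqrt d$ [vdVW96, Theorem 2.6.4].

Let $\mathsf D(H,s)$ be the logarithm of the largest cardinality of a subset of $H$ that is $s$-separated in some $\mathbb L^2(\nu)$. Rudelson and Vershynin [RV06, Theorem 1.2] proved that $\int_0^\infty\sqrt{\mathsf D(H,s)}\,ds\asymp\int_0^\infty\sqrt{d(H,s)}\,ds$ for every class $H$. Combined with Dudley's inequality, with $\nu$ proportional to $(\alpha_j^2)$, this gives, for finite $H\subset\mathbb R^m$ and $\alpha\in\mathbb R^m$,
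$$\mathbb E\max_{h\in H}\sum_j\alpha_j\varepsilon_jh_j\le K|\alpha|_2\int_0^\infty\sqrt{d(H,s)}\,ds.\tag{4.2}$$

The dimension $d(H,s)$ does not increase under restriction of coordinates, or under the maps $h\mapsto h_+$, $h\mapsto h_-$ and $h\mapsto h\wedge y$. It is subadditive in the set of coordinates. Hence $W_n$ is nondecreasing and subadditive in $n$. With $\operatorname{osc}(x)=\sup_tx_t-\inf_tx_t$, we also have
$$W_n\ge\mathbb E[\gamma_1(H_n)^2]=\mathbb E\max_{k\le n}\operatorname{osc}(X_k)^2.\tag{4.3}$$

For a given $H$, write $d(s)=d(H,s)$, $\gamma(v)=\gamma_{\lceil v\rceil}(H)$ and
$$\bar\gamma(x)=\int_0^1\gamma(xz)z^{-1/4}\,dz\ \ge\gamma(x).$$
The function $\bar\gamma$ is nonincreasing. Fubini's theorem and Minkowski's inequality give, respectively,
$$\int_0^\infty(d(s)\wedge x)^{3/4}ds=\tfrac34x^{3/4}\bar\gamma(x),\qquad\int_0^\infty\bar\gamma^2\le16\,W(H).\tag{4.4}$$
In particular, $x\bar\gamma(x)$ is nondecreasing.

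### 4.2. Proofs of Section 2

*Proof of Theorem 2.1.* — As in [Mar21, Example 1.5], we use sets of very small measure that can catch sample points. Here we limit the number of points caught at each scale.

Let $\omega=(U,\varepsilon)$, with $U$ uniform on $]0,1[$ and independent of $\varepsilon$, and let $M=Q(U)$. For $l\ge0$ with $2^l\le n$, put
$$I_l=\Big]\frac{2^l-1}{2n},\frac{2^{l+1}-1}{2n}\Big],\qquad g_l=\gamma_{2^{l+1}-1}.$$
Cut each $I_l$ into $N$ equal cells. Let $\mathcal H$ consist of the functions $\varepsilon\sum_lg_l\mathbf 1_{A_l}(U)$, where $A_l$ is a union of at most $2^l$ cells of $I_l$. The process is centered, and $\sigma\to0$ as $N\to\infty$.

Suppose that $j$ points are $s$-shattered. They lie in distinct cells, within intervals $I_l$ such that $g_l\ge s$. One of the patterns requires all these cells to be selected, so $I_l$ contains at most $2^l$ of the points. If $l$ is the largest index used, then $j\le2^{l+1}-1$, whence $s\le g_l\le\gamma_j$. Thus $\gamma_j(\mathcal H)\le\gamma_j$. When $\gamma_j=\mathbf 1_{j\le d}$, the functions are $\varepsilon$ times indicators of at most $d$ cells, so $J\le K\sqrt d$.

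As $N\to\infty$, $Z$ converges in $\mathbb L^2$ to $Z_\infty=\sum_lg_lY_l$, where $Y_l$ is the sum of the $2^l$ largest of the numbers $M_k\mathbf 1\{U_k\in I_l,\ \varepsilon_k=1\}$. It suffices to prove (a) and (b) for $Z_\infty$, with constants $1/8$ and $1/16$.

Let $N_l=\#\{k\le n:U_k\in I_l\}$. Put $a_k=g_lM_k/2$ if $U_k\in I_l$ and $N_l\le2^l$, and $a_k=0$ otherwise. Then
$$Z_\infty=\sum_ka_k\varepsilon_k+Z',$$
where the two terms are independent given $(U_k)$. By Markov's inequality,
$$\mathbb P(N_l\le2^l\mid U_k)\ge1/2.\tag{4.5}$$
Therefore
$$\operatorname{Var}(Z_\infty)\ge\mathbb E|a|_2^2\ge\frac n8\sum_lg_l^2\int_{I_l}Q^2 .$$
The intervals $8nI_l$ cover $]0,n]$. For $u\in I_l$ we have $\gamma_{\lceil8nu\rceil}\le g_l$ and $Q(8u)\le Q(u)$. Hence $B_n\le8n\sum_lg_l^2\int_{I_l}Q^2$, which proves (a).

By symmetry and Khintchine's inequality,
$$\inf_s\mathbb E|Z_\infty-s|\ge\mathbb E\Big|\sum_ka_k\varepsilon_k\Big|\ge\frac{\mathbb E|a|_2}{\sqrt2}.$$
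Let $q_l=Q(\max I_l)$ and $N_l'=N_l\mathbf 1\{N_l\le2^l\}$. Then $|a|_2^2\ge\frac14\sum_lg_l^2q_l^22^{-l}N_l'^2$, and $\mathbb EN_l'\ge2^l/4$ by (4.5). Convexity of the norm gives
$$\mathbb E|a|_2\ge\frac18\Big(\sum_l2^lg_l^2q_l^2\Big)^{1/2}.$$
Finally, $\gamma_jQ(j/(2n))\le g_lq_l$ for the $2^{l+1}$ integers $j\in[2^{l+1}-1,2^{l+2}-1[$. This proves (b). □

*Proof of Theorem 2.2.* — We use a product of cubes, the usual extremal class for Dudley's inequality, and make its supremum correlated with a linear term.

Let $L\ge48$ be an integer and $n=4^L$. Let $\omega=(\xi,\varepsilon,U)$ have independent components, where $\xi$ is a further symmetric sign. Define
$$X_t=\xi+\xi_+\,\varepsilon\sum_{i=L+1}^{2L}2^{-i/2}t_i(U),$$
where $t_i$ is any $\{-1,1\}$-valued function that is constant on the dyadic intervals of length $2^{-i}$. The two terms are orthogonal, so $\sigma^2\le1+3\cdot2^{-L}$. Thus $\sigma\sqrt n\le a_L:=2^L+2$.

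For $L\le m\le2L$, two functions with the same $(t_i)_{i\le m}$ differ by at most $5\cdot2^{-m/2}$. Counting the choices of $(t_i)_{i\le m}$ gives $d(H_n,s)\le2^{m+1}-2^{L+1}$ for $s>5\cdot2^{-m/2}$. Also $d(H_n,s)\le n$ for all $s$. Integrating, we get $W_n\le150L$.

We have $Z=\sum_k\xi_k+Y$, where
$$Y=\sum_i2^{-i/2}\sum_{I}\Big|\sum_k(\xi_k)_+\varepsilon_k\mathbf 1_{U_k\in I}\Big|$$
and $I$ ranges over the dyadic intervals of length $2^{-i}$. For an integer $r$, $\mathbb E|r+\varepsilon|-|r|=\mathbf 1_{r=0}$. Hence
$$\mathbb E[\xi_1Y]=\frac12\sum_i2^{-i/2}\,\mathbb P(R_i=0),\qquad R_i=\sum_{k=2}^n(\xi_k)_+\varepsilon_k\mathbf 1_{U_k\le2^{-i}} .$$
The characteristic function of $R_i$ is nonnegative, so $0$ is a mode of $R_i$. With $v=\sqrt{n2^{-i}}\ge1$, Chebyshev's inequality gives $\mathbb P(|R_i|\le v)\ge1/2$. Thus $\mathbb P(R_i=0)\ge1/(6v)$, and
$$\operatorname{sd}(Z)\ge\frac{\operatorname{Cov}(Z,\sum_k\xi_k)}{\sqrt n}=\sqrt n\,\big(1+\mathbb E[\xi_1Y]\big)\ge2^L+\frac L{12}\ge a_L+\frac L{24}.$$

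Put $r_L=a_L^2/(150L)$. This sequence increases to infinity, and $r_{L+1}\le4r_L$. If $a^2/w>r_{48}$, choose $L>48$ with $r_{L-1}<a^2/w\le r_L$, and multiply the process by $a/a_L$. Then $\sigma\sqrt n\le a$, $W_n\le w$ and
$$\operatorname{sd}(Z)-a\ge\frac{aL}{24\,a_L}\ge\frac{\sqrt{wL}}K .$$
Since $L\asymp\log(e+a^2/w)$, this is the claim.

If $a^2/w\le r_{48}$, take $n=1$ and $X_t=\varepsilon\,(a-\sqrt{w/N}+\sqrt w\,\mathbf 1_{U\in t})$, where $t$ ranges over $N$ equal cells of $]0,1[$. For large $N$, we have $\sigma\le a$, $W_1=w$ and $\operatorname{sd}(Z)=a-\sqrt{w/N}+\sqrt w/2\ge a+\sqrt w/4$. □

### 4.3. Multiplier inequalities

In Sections 4.3 and 4.4, $\mathcal T$ is finite.

**Lemma 4.1.** — *Let $H\subset\mathbb R_+^m$ be finite, $\alpha\in[0,1]^m$, $\eta\in\,]0,1]$ and $y\ge0$. Then*
$$\mathbb E\max_{h\in H}\sum_j\alpha_j\big(\varepsilon_j(h_j-y)_+-\eta h_j\big)\le K\eta^{-2}m^{1/4}\int_{\eta y/4}^\infty d(s)^{3/4}\,ds .$$

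*Proof.* — Put $\theta=\eta/4$ and $\alpha(A)=\sum_{j\in A}\alpha_j$. Fix $s>0$. Label coordinate $j$ of $h$ by $1$ if $h_j>s$, by $0$ if $h_j\le(1-\theta)s$, and by $*$ otherwise. These labelings shatter at most $d(\theta s)$ points. By Lemma A.1, there is a family $\mathcal A_s$ of sets with $\log|\mathcal A_s|\le Km^{1/4}d(\theta s)^{3/4}$ such that each $h$ admits an $A\in\mathcal A_s$ with
$$\{h>s\}\subset A\subset\{h>(1-\theta)s\}.$$
We may take $\mathcal A_s$ piecewise constant in $s$. Set
$$Y_s=\max_{A\in\mathcal A_s}\sum_{j\in A}\alpha_j(\varepsilon_j-\theta).$$
Since $\mathbb E\exp(2\theta\alpha_j(\varepsilon_j-\theta))\le1$, we have $\mathbb EY_s\le\log|\mathcal A_s|/(2\theta)$. For each $h$,
$$\sum_{j:h_j>s}\alpha_j\varepsilon_j\le Y_s+\big[(1+\theta)\,\alpha(\{h>(1-\theta)s\})-\alpha(\{h>s\})\big].$$
The bracket is nonnegative, and its integral over $s>0$ is $\frac{2\theta}{1-\theta}\sum_j\alpha_jh_j\le\eta\sum_j\alpha_jh_j$. Integrating the display over $s>y$ ends the proof. □

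The next lemma is the source of the logarithm in (3.1) and (3.2).

**Lemma 4.2.** — *Let $H\subset\mathbb R_+^m$ be finite, $\alpha\in\mathbb R_+^m$ and $\eta\in\,]0,1/2]$. Then*
$$\mathbb E\max_{h\in H}\sum_j\alpha_j(\varepsilon_j-\eta)h_j\le K|\alpha|_2\sqrt{W(H)\log(1/\eta)}.$$

*Proof.* — Order the coordinates so that $\alpha$ is nonincreasing, and let $r=\lceil\eta^{-8}\rceil$. For $l\ge0$ with $r^l\le m$, put
$$I_l=\{j\le m:r^l\le j<r^{l+1}\},\quad A_l^2=\sum_{j\in I_l}\alpha_j^2,\quad x_l=r^{l-2},\quad y_l=4\gamma(x_l)/\eta .$$
On $I_l$, write
$$(\varepsilon_j-\eta)h_j=\varepsilon_j(h_j\wedge y_l)+\big(\varepsilon_j(h_j-y_l)_+-\eta h_j\big).$$
We bound the expected maximum of each part separately.

By (4.2) and Fubini's theorem, the first part contributes at most
$$KA_l\int_0^{r^{l+1}}\frac{\gamma(v)\wedge y_l}{\sqrt v}\,dv\le KA_l\Big(\sqrt{x_l}\,\gamma(x_l)+\Big(\log r\int_{r^{l-3}}^{r^{l+1}}\gamma^2\Big)^{1/2}\Big).$$
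Here we split the integral at $r^{l-3}$, and used $\eta\sqrt r\ge1$ and the Cauchy–Schwarz inequality.

By Lemma 4.1, the second part contributes at most
$$K\eta^{-2}\alpha_{r^l}\,r^{(l+1)/4}\int_{\gamma(x_l)}^\infty d(s)^{3/4}ds .$$
For $s>\gamma(x_l)$ we have $d(s)<\lceil x_l\rceil$. So this term vanishes if $l\le2$. If $l\ge3$, use (4.4) and $\alpha_{r^l}^2\le2r^{-l}A_{l-1}^2$ to bound it by
$$K\eta^{-2}r^{-1/4}A_{l-1}\sqrt{x_l}\,\bar\gamma(x_l)\le KA_{l-1}\sqrt{x_l}\,\bar\gamma(x_l).$$

Now $\sum_lx_l\bar\gamma(x_l)^2\le2\int_0^\infty\bar\gamma^2\le32W(H)$, and almost every $v$ lies in at most four intervals $[r^{l-3},r^{l+1}]$. Sum over $l$ and apply the Cauchy–Schwarz inequality. □

We need symmetrization with an offset, a device used for instance in [LRS15]. Let $Y_k\in\mathbb R_+^{\mathcal T}$ be independent and integrable, and let $\eta\in\,]0,1]$. For either choice of sign,
$$\mathbb E\max_t\sum_k\big(\pm(Y_{k,t}-\mathbb EY_{k,t})-\eta\,\mathbb EY_{k,t}\big)\le3\Big(\mathbb E\max_t\sum_k(\varepsilon_k-\tfrac\eta3)Y_{k,t}\Big)_+.\tag{4.6}$$
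Indeed, by Jensen's inequality we may replace $\mathbb EY_k$ by an independent copy $Y_k'$. The summand becomes $\pm(1\pm\frac\eta2)(Y_k-Y_k')-\frac\eta2(Y_k+Y_k')$. Inserting signs and separating $Y$ from $Y'$ gives the bound $(2\pm\eta)\,\mathbb E\max_t\sum_k(\varepsilon_k-\frac\eta{2\pm\eta})Y_{k,t}$, and (4.6) follows.

**Lemma 4.3.** — *Let $(\theta,V)$ be either $(\eta\sigma,\,KW_n\log(e/\eta))$ with $\eta\in\,]0,1]$, or $(0,KD_n)$. Then $V\ge W_n$. Moreover, if $(\alpha_k,\omega_k)$ are iid pairs with $\alpha_k\ge0$ square integrable, then for all $m\le n$,*
$$\mathbb E\max_t\frac1m\sum_{k\le m}\big(\alpha_kX_{k,t}-\mathbb E[\alpha_1X_{1,t}]\big)\le\|\alpha_1\|_2\big(\theta+\sqrt{V/m}\big).\tag{4.7}$$

*Proof.* — The inequality $V\ge W_n$ follows from Lemma 1.2.

For the first pair, apply (4.6) to $\alpha_k(X_k)_+$ with the plus sign and to $\alpha_k(X_k)_-$ with the minus sign. Then apply Lemma 4.2 conditionally on the data. It remains to note that $\mathbb E[\alpha_1|X_{1,t}|]\le\sigma\|\alpha_1\|_2$ and $\mathbb E[|\alpha|_2\sqrt{W(H_m)}]\le\|\alpha_1\|_2\sqrt{mW_n}$.

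For the second pair, let $y=Q(J^2/n)$. Symmetrize, split $M_k=M_k\wedge y+(M_k-y)_+$, and apply Dudley's inequality to the first part. The left side of (4.7) is then at most
$$K\|\alpha_1\|_2\big(Jy/\sqrt m+\|(M_1-y)_+\|_2\big),$$
where $Jy=0$ if $y=0$. Finally, $J^2y^2\le D_n$ and $\|(M_1-y)_+\|_2^2\le D_n/n$. □

### 4.4. The two martingales

We first prove an inequality without the sharp constant in front of $\sigma$. Adaptive revealing is a familiar tool for Boolean functions [OSSS05], and compensated suprema appear in [KR05]. The proof below combines these two ideas.

**Proposition 4.4.** — *If $|X_{1,t}|\le b$ for all $t$, then for every $c$ and all $|\lambda|\le1/(4b)$,*
$$\log\mathbb Ee^{\lambda(Z-\mathbb E[Z])}\le K\lambda^2(n\sigma^2+W_n).$$

*Proof.* — Fix $x_1,\dots,x_N\in[-b,b]^{\mathcal T}$. Let $\delta_1,\dots,\delta_N$ be iid Bernoulli variables with mean $\pi\le1/4$, and let $R=\{i:\delta_i=1\}$. Put
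$$H_R=\{(x_{i,t})_{i\in R}:t\in\mathcal T\},\qquad\overline W=\mathbb E[W(H_R)].$$
Squares and absolute values of vectors are taken coordinatewise. For $A\subset\{1,\dots,N\}$, set
$$S_A=\sum_{i\in A}\delta_ix_i,\qquad v_A=\pi\sum_{i\in A}x_i^2,\qquad\Gamma(A)=\mathbb E\max_t\sum_{i\in A}(\delta_i-2\pi)|x_{i,t}| .$$

*Step 1. There are $a_1,\dots,a_N\ge0$ with $\pi\sum_ka_k^2\le K\overline W$, such that every $A$ of cardinality $k\ge1$ has a nonempty subset $B$ with $\Gamma(B)\le\pi|B|a_k$.*

If $\pi k\le1$, let $a_k$ be the $k$-th largest of the numbers $\operatorname{osc}(x_i)$. Some $i\in A$ has $\operatorname{osc}(x_i)\le a_k$, and $\Gamma(\{i\})\le\pi\operatorname{osc}(x_i)$. Moreover,
$$\overline W\ge\mathbb E\max_{i\in R}\operatorname{osc}(x_i)^2\ge\sum_{k\le1/\pi}\pi(1-\pi)^{k-1}a_k^2\ge\frac\pi e\sum_{k\le1/\pi}a_k^2 .$$

If $\pi k>1$, take $B=A$. Let $\bar\gamma$ be associated with $H_R$, and let $m=|R\cap A|$. Apply (4.6) with $\eta=1$ to $\delta_i(x_i)_+$ and to $\delta_i(x_i)_-$. Then Lemma 4.1 with $y=0$ and (4.4) give
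$$\Gamma(A)\le K\,\mathbb E[m\bar\gamma(m)]\le K\,\mathbb E[(m+\pi k)\bar\gamma(\pi k)]\le K\pi k\,\|\bar\gamma(\pi k)\|_2 .$$
Take $a_k=K\|\bar\gamma(\pi k)\|_2$. Then $\pi\sum_{k>1/\pi}a_k^2\le K\,\mathbb E\int_0^\infty\bar\gamma^2\le K\overline W$.

*Step 2. Adaptive induction.* For $\beta>0$, let $\Phi(z)=\beta^{-1}\log\sum_te^{\beta z_t}$. This function is convex and its gradient is a probability vector. Assume that $|\lambda|b\le1$ and $800\beta\pi b\le\log2$. A shift of sup-norm at most $400\pi b$ then changes each coordinate of $\nabla\Phi$ by a factor between $1/2$ and $2$. We claim that, for all $A$ and all $c$,
$$\log\mathbb Ee^{\lambda\Phi(c+S_A)}\le\lambda\,\mathbb E\Phi(c+400\lambda v_A+S_A)+32\lambda^2\pi\sum_{j\le|A|}a_j^2.\tag{4.8}$$

This is clear for $A=\emptyset$. Let $|A|=k\ge1$ and $c'=c+400\lambda v_A$. For $i\in A$, put
$$G_i(z)=\mathbb E\Phi(c'+S_{A\setminus\{i\}}+z),\qquad u_i=\langle\nabla G_i(0),|x_i|\rangle,\qquad u_i'=\langle\nabla G_i(x_i),|x_i|\rangle .$$
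With $B$ given by Step 1,
$$\pi\sum_{i\in B}\Big(\frac{u_i'}2-2u_i\Big)\le\mathbb E\sum_{i\in B}(\delta_i-2\pi)\langle\nabla\Phi(c'+S_A),|x_i|\rangle\le\Gamma(B)\le\pi|B|a_k .$$
So some $i\in A$ satisfies $u_i'\le4u_i+2a_k$. We reveal this coordinate first. Write
$$G=G_i,\quad w=400\lambda\pi x_i^2,\quad g=G(x_i-w)-G(-w),\quad q=\langle\nabla G(0),x_i^2\rangle .$$
Then $|g|\le b$ and $u_i^2\le q$. By convexity, $|g|\le2\max(u_i,u_i')$, so that
$$g^2\le128q+32a_k^2.\tag{4.9}$$

Apply the induction hypothesis to $A\setminus\{i\}$, conditionally on $\delta_i$. The left side of (4.8) is at most
$$\log\mathbb Ee^{\lambda G(\delta_ix_i-w)}+32\lambda^2\pi\sum_{j<k}a_j^2 .$$
Since $|\lambda g|\le1$,
$$\log\mathbb Ee^{\lambda G(\delta_ix_i-w)}\le\lambda\,\mathbb EG(\delta_ix_i-w)+\pi\lambda^2g^2 .$$
Next,
$$\lambda\big(G(z-w)-G(z)\big)=-400\lambda^2\pi\int_0^1\langle\nabla G(z-sw),x_i^2\rangle\,ds .$$
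This is nonpositive for every $z$, and at most $-200\lambda^2\pi q$ for $z=0$. Hence
$$\lambda\,\mathbb EG(\delta_ix_i-w)\le\lambda\,\mathbb EG(\delta_ix_i)-150\lambda^2\pi q .$$
Together with (4.9), this proves (4.8). As $\Phi$ is $1$-Lipschitz for the sup-norm, for $A=\{1,\dots,N\}$ we obtain
$$\log\mathbb Ee^{\lambda(\Phi(c+S_A)-\mathbb E\Phi(c+S_A))}\le K\lambda^2\big(\max_tv_{A,t}+\overline W\big).\tag{4.10}$$

*Step 3. Poisson limit.* Take $x_i=X_i$ and $\pi=n/N$, and let $N\to\infty$. Let $\nu$ be an independent Poisson variable with mean $n$. Almost surely, $\max_tv_{A,t}\to n\sigma^2$, and the conditional law of $S_A$ converges to the law of $(S_{\nu,t})_t$. Exponential moments stay bounded, because $\max_t|S_{A,t}|\le b|R|$.

By subadditivity, the mean of $\overline W$ is at most $W_n\,\mathbb E\lceil|R|/n\rceil\le2W_n$. By Fatou's lemma, $\liminf\overline W\le2W_n$ with positive probability. Pass to the limit in (4.10) along such a realization, and then let $\beta\to\infty$. With $Z_k=\max_t(c_t+S_{k,t})$, $\mu=\mathbb EZ_\nu$ and $V_0=K(n\sigma^2+W_n)$, where $K\ge1$, we get
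$$\mathbb Ee^{\lambda(Z_\nu-\mu)}\le e^{V_0\lambda^2}\qquad\text{for }|\lambda|\le1/b .$$

*Step 4. Fixed sample size.* Put $\varphi(y)=\cosh(\lambda y)-1$ and $\Delta=e^{V_0\lambda^2}-1$. Since $n$ is a median of $\nu$, there are integers $k\le n\le l$ such that $\mathbb E\varphi(Z_k-\mu)$ and $\mathbb E\varphi(Z_l-\mu)$ are at most $2\Delta$.

The sequence $(Z_j)$ is a submartingale, so $\mathbb E\varphi((Z_n-\mu)_+)\le2\Delta$. On the other side, $Z_n\ge Z_k+Y$, where $Y=S_{n,\tau}-S_{k,\tau}$ and $\tau$ is the first index attaining $Z_k$. Conditioning on $\tau$ gives $\mathbb E\varphi(Y)\le e^{n\sigma^2\lambda^2}-1\le\Delta$. By convexity, these bounds yield $\mathbb E\varphi((Z_n-\mu)/2)\le3\Delta$. If $Z_n'$ is an independent copy of $Z_n$, then
$$\mathbb Ee^{\lambda(Z_n-\mathbb EZ_n)/4}\le1+\mathbb E\varphi\big((Z_n-Z_n')/4\big)\le1+3\Delta\le e^{3V_0\lambda^2}.\qquad\square$$

We now recover the sharp constant by revealing the first observations in their natural order.

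**Proposition 4.5.** — *Assume that $|X_{1,t}|\le b$ for all $t$. Let $\theta\ge0$ and $V\ge W_n$ be such that (4.7) holds for all $m\le n$ and all bounded weights $\alpha_k=\alpha(X_k)\ge0$. Then Theorem 3.1(b) holds with $s_n=(\sigma+\theta)\sqrt n+K\sqrt V$.*

*Proof.* — We may assume that $\sigma>0$. For $m\le n$ and $z\in\mathbb R^{\mathcal T}$, let
$$g(x)=\mathbb E\max_t\Big(z_t+x_t+\sum_{k=2}^mX_{k,t}\Big),\qquad v=\operatorname{sd}(g(X_1)).$$
We claim that
$$v\le\sigma+\theta+2\sqrt{V/m}.\tag{4.11}$$

Let $X'$ be a copy of $X_1$ independent of the sample, and let $\tau$ be the first maximizer of $z_t+S_{m,t}$. Put $w(x,x')=(g(x)-g(x'))_+$. Since $g(X_1)-g(X')\le\mathbb E[X_{1,\tau}-X'_\tau\mid X_1,X']$,
$$v^2=\mathbb E[w(X_1,X')^2]\le\mathbb E[w(X_1,X')X_{1,\tau}]-\mathbb E[w(X_1,X')X_\tau'].$$
We work in $\mathbb L^2$ of the law of $X_1$. Put $f_t(x)=x_t$, $\alpha(x)=\mathbb Ew(x,X')$ and $\alpha^*(x)=\mathbb Ew(X',x)$. Then $\|\alpha\|_2\le v$ and $\alpha-\alpha^*=g-\mathbb Eg(X_1)$.

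The index $\tau$ is a symmetric function of $X_1,\dots,X_m$. As in [Mar21, Lemma 5.3], we may therefore average over the sample. By (4.7),
$$\mathbb E[w(X_1,X')X_{1,\tau}]=\mathbb E\,\frac1m\sum_k\alpha(X_k)X_{k,\tau}\le\mathbb E\langle\alpha,f_\tau\rangle+v\big(\theta+\sqrt{V/m}\big).$$
Likewise, $\mathbb E[w(X_1,X')X'_\tau]=\mathbb E\langle\hat\alpha,f_\tau\rangle$, where $\hat\alpha=m^{-1}\sum_kw(X_k,\cdot)$. This random function has mean $\alpha^*$, and $\mathbb E\|\hat\alpha-\alpha^*\|_2^2\le v^2/m$. For a fixed index $t_0$, (4.3) gives $\|f_t-f_{t_0}\|_2^2\le V$ for all $t$. Hence
$$\big|\mathbb E\langle\hat\alpha-\alpha^*,f_\tau\rangle\big|=\big|\mathbb E\langle\hat\alpha-\alpha^*,f_\tau-f_{t_0}\rangle\big|\le v\sqrt{V/m}.$$
Since $\langle\alpha-\alpha^*,f_t\rangle\le v\sigma$ for all $t$, (4.11) follows.

Let $\sigma'=\sigma+\theta$ and $m_0=\min(n,\lfloor V/\sigma'^2\rfloor)$. The first $n-m_0$ increments of the Doob martingale of $Z$ are bounded by $2b$. By (4.11), their conditional variances are at most $\sigma'^2+8\sigma'\sqrt{V/m}$, for $m=n,\dots,m_0+1$. These deterministic bounds add up to at most $n\sigma'^2+16\sigma'\sqrt{nV}$.

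Conditionally on the first $n-m_0$ observations, apply Proposition 4.4 to the others, noting that $m_0\sigma^2+W_{m_0}\le2V$. Then apply Bernstein's bound to each earlier increment. For $|\lambda|\le1/(4b)$, this gives
$$\log\mathbb Ee^{\lambda(Z-\mathbb E[Z])}\le\frac{\lambda^2\big(n\sigma'^2+16\sigma'\sqrt{nV}\big)}{2(1-b|\lambda|)}+KV\lambda^2,$$
which implies the claim. □

### 4.5. Proofs of Section 3

*Proof of Theorem 3.1.* — The value (3.2) follows from (3.1) with $\eta=\min(1,\sqrt{W_n/(n\sigma^2)})$, or by letting $\eta\to0$ if $W_n=0$. The values (3.1) and (3.3) increase with the class. By dominated convergence, we may therefore take $\mathcal T$ finite. Inequality (b) then follows from Lemma 4.3 and Proposition 4.5.

For (a) and (c), enlarge the probability space so that $M_k=Q(U_k)$, where $U_k$ is uniform and the pairs $(\omega_k,U_k)$ are iid. For $0<q\le1/n$, set
$$X_k^q=X_k\mathbf 1_{U_k>q}+\bar x\,\mathbf 1_{U_k\le q},\qquad\bar x=\mathbb E[X_1\mid U_1\le q].$$
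This is a conditional expectation of $X_k$, bounded by $b=\widetilde Q_{M_1}(q)$. It is centered and its wimpy variance is at most $\sigma^2$. By Jensen's inequality, it inherits (4.7) for weights $\alpha(X_k^q)$.

A shattered set contains at most one index $k$ with $U_k\le q$. So the parameter $W_n^q$ of the new process satisfies
$$W_n^q\le W_n+nq\operatorname{osc}(\bar x)^2\le W_n+n\,\mathbb E[\operatorname{osc}(X_1)^2\mathbf 1_{U_1\le q}]\le(1+e)W_n .$$
The last step uses (4.3) on the event that exactly one $U_k$ is at most $q$, together with $(1-q)^{n-1}\ge1/e$. Thus Proposition 4.5 applies to the corresponding supremum $Z^q$, with $4V$ in place of $V$. Letting $\lambda\to0$ gives $\operatorname{sd}(Z^q)\le s_n$. As $Z^q\to Z$ in $\mathbb L^2$ when $q\to0$, (a) follows.

For (c), take $q=1/n$ and $y=\Lambda_pn^{1/p}$. Then $b\le2y$, and
$$|Z-Z^q|\le3yY,\qquad Y=\sum_{k\le n}(nU_k)^{-1/p}\mathbf 1_{U_k\le1/n}.$$
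Let $N$ be the number of nonzero terms. A conditional union bound gives $\mathbb P(Y>x)\le\mathbb E[N^{p+1}]x^{-p}$. Since $\mathbb Ee^N\le e^{e-1}$, we get $\widetilde Q_Y(u)\le Kp\,u^{-1/p}$. Also $\mathbb EY\le2$. Now apply (4.1) to $\pm(Z^q-\mathbb E[Z^q])$, and use the subadditivity of $\widetilde Q$ and $\log(1/u)\le p\,u^{-1/p}$. □

*Proof of Corollary 3.2.* — The upper bounds follow from Theorem 3.1(a), Lemma 1.2, and the fact that $w\log(e+a^2/w)$ increases in both variables. The lower bound in (i) is Theorem 2.2. That in (ii) is Theorem 2.1 with $\delta\to0$. For (iii), use Theorem 2.1 with $\gamma_j=\mathbf 1_{j\le d}$ and $d=\lfloor J_0^2/K^2\rfloor$, together with the concavity of $x\mapsto\int_0^xQ^2$. □

*Proof of Proposition 3.3.* — Let $M$, $U$ and $\varepsilon$ be independent. Let $\mathcal H$ consist of the functions $\varepsilon\mathbf 1_A(U)$, where $A$ is a union of at most $d$ among $N$ equal cells. Then $J\le K\sqrt d$. As $N\to\infty$, $\sigma\to0$ and $Z$ converges in $\mathbb L^2$ to the sum $Z_\infty$ of the $d$ largest numbers $M_k\mathbf 1_{\varepsilon_k=1}$.

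Let $M_{(1)}\ge\dots\ge M_{(n)}$ be the order statistics. For $j\le d$, switching the sign attached to $M_{(j)}$ from $-1$ to $1$ increases $Z_\infty$ by at least $M_{(j)}-M_{(d+1)}$. Given $M_{(d+1)}$, the $d$ larger values, taken in random order and divided by $M_{(d+1)}$, are independent copies of $M_1$. Bessel's inequality in the signs, followed by Jensen's inequality, gives
$$\operatorname{Var}(Z_\infty)\ge\frac d4\,\mathbb E[(M_1-1)^2]\,\mathbb E[M_{(d+1)}^2]\ge\frac d4\,\mathbb E[(M_1-1)^2]\Big(\frac{n+1}{d+1}\Big)^{2/p}.\qquad\square$$

*Proof of Corollary 3.4.* — If $\Lambda_p\le1$, then $B_n\le K_p\,n^{2/p}\sum_j\gamma_j^2j^{-2/p}$, where $K_p$ depends only on $p$. So (ii) implies (i), by Lemma 1.2, Theorem 3.1(c) with (3.1), and $\sqrt{\log(1/u)}\le\sqrt p\,u^{-1/p}$. Conversely, apply (i) at $u=1/2$ to the process of Theorem 2.1 with $Q(u)=u^{-1/p}$, and let $\delta\to0$. This gives $\sum_{j\le n}\gamma_j^2j^{-2/p}\le(17C)^2$ for every $n$. □

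## Appendix A. Additional proofs

A class $\mathcal C\subset\{0,1,*\}^m$ shatters a set if it realizes every $\{0,1\}$-valued pattern on that set. The following lemma and its proof are the disambiguation argument of Alon, Hanneke, Holzman and Moran [AHHM21]. We include it to record the dependence on $m/d$.

**Lemma A.1.** — *Let $\mathcal C\ne\emptyset$ shatter no set of more than $d\le m$ points. There is $\mathcal A\subset\{0,1\}^m$ with $\log|\mathcal A|\le Km^{1/4}d^{3/4}$, such that each element of $\mathcal C$ agrees with some element of $\mathcal A$ wherever it differs from $*$.*

*Proof.* — Let $\operatorname{sh}(\mathcal C)$ be the number of shattered sets, with $\operatorname{sh}(\emptyset)=0$. Let $\mathcal C_0$ and $\mathcal C_1$ be the subclasses with labels $0$ and $1$ at a coordinate $j$. A set shattered by either subclass avoids $j$. If it is shattered by both, its union with $\{j\}$ is shattered by $\mathcal C$. Thus $\operatorname{sh}(\mathcal C)\ge\operatorname{sh}(\mathcal C_0)+\operatorname{sh}(\mathcal C_1)$.

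Given an element of $\mathcal C$, read its coordinates in order. At each one, guess the label whose subclass of the current class has the larger value of $\operatorname{sh}$, taking $0$ in case of a tie. If the true label is the opposite one, correct the guess and restrict the current class to that label.

Each correction at least halves $\operatorname{sh}$, which stays at least $1$. If $d=0$ there is no correction, and one output suffices. Otherwise there are at most $D=\log_2\binom m{\le d}$ corrections, and $d\le D\le\min(m,d\log_2(em/d))$. The output is determined by the positions of the corrections. Hence $\log|\mathcal A|\le D\log(em/D)\le2d\log^2(em/d)\le Km^{1/4}d^{3/4}$. □

*Proof of Lemma 1.2.* — Suppose that $H_n$ $s$-shatters $j$ coordinates, and let $i=\lceil j/2\rceil$. At least $i$ of them satisfy $M_k\le M_{(i)}$. The corresponding points $\omega_k$ are distinct and are $(s/M_{(i)})$-shattered by $\mathcal H$. Hence $W(H_n)\le2\sum_{i\le n}\gamma_i^2M_{(i)}^2$. If ties are broken at random, $M_1$ is among the $k$ largest values with probability $k/n$. So $\mathbb E\sum_{i\le k}M_{(i)}^2\le n\int_0^{k/n}Q^2$, and Abel summation gives $W_n\le2B_n$.

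Let $\mathsf H(\epsilon)=\sup_\nu\log N(\epsilon,\mathcal H,\mathbb L^2(\nu))$. If $j$ points are $s$-shattered, the Varshamov–Gilbert bound provides at least $e^{j/8}$ functions that are $s/2$-separated for the uniform measure on these points. Thus $d(\mathcal H,s)\le8\,\mathsf H(s/5)$. Since $\epsilon\sqrt{\mathsf H(\epsilon)}\le J$ and $\gamma_1(\mathcal H)\le2$, we get $W(\mathcal H)\le KJ^2$. Take $\gamma_j=\gamma_j(\mathcal H)$ in $B_n$. If $J^2\ge n$, then $B_n\le4D_n$. Otherwise, splitting the integral at $J^2$ gives $B_n\le4D_n+KJ^2Q(J^2/n)^2\le KD_n$.

Finally, $s\,d(H_n,s)\le2\,\mathbb E_\varepsilon\sup_t\sum_k\varepsilon_kX_{k,t}$, and the right side has mean at most $4\,\mathbb E\sup_t|S_{n,t}|$. If $M\le b$, integrating over $s\le2b$ gives the last claim. □
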